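# Which AET functions make an interior-point algorithm converge with the ratio test alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implementations of interior-point algorithms (IPAs) for linear complementarity problems (LCPs) often use no neighbourhood of the central path and move a fixed fraction of the way to the boundary. We analyse the feasible IPA that takes one such step per iteration, along a direction given by the algebraically equivalent transformation (AET) technique. The centering parameter may be any sufficiently small positive continuous function of the duality gap. Under two mild conditions on the AET function, we prove that the algorithm converges on all monotone LCPs, for all step fractions and all such centering rules, if and only if the function behaves like a square root at the origin. The functions $\sqrt t$ and $t^2-t+\sqrt t$ have this property, while the classical direction can cycle on a strictly convex quadratic program. For functions of square-root type, convergence extends to every matrix whose handicap is below $1/2$ after a suitable row scaling. For smooth functions of this type, the constant $1/2$ cannot be replaced by any number above $3/4$.

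**Keywords.** Algebraically equivalent transformation; Global convergence; Interior-point algorithm; Linear complementarity problems; Ratio test.

**2020 Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

Linear complementarity problems (LCPs) contain the optimality conditions of linear programming (LP) and convex quadratic programming, see [2]. Kojima et al. [11] developed the theory of interior-point algorithms (IPAs) for $P_*(\kappa)$-LCPs. Recently, Ma, Végh and Vladu [13] reduced the dependence of the iteration bound on the handicap to a square root. E.-Nagy and Végh [6] showed that the handicap can be replaced by its infimum over row scalings.

Darvay [3] obtained new search directions by applying a function $\varphi$ to the centering equation, starting with $\varphi(t)=\sqrt t$. This algebraically equivalent transformation (AET) technique has been extended to $P_*(\kappa)$-LCPs and to whole classes of functions [4, 8, 12]. These analyses keep the iterates close to the central path, and the order of the resulting bounds does not depend on the function.

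Illés, Rigó and Török [9] analysed a predictor-corrector IPA based on $\varphi(t)=t^2-t+\sqrt t$. Their implementation differs substantially from the analysed method. It takes $0.9999$ of the step to the boundary, up to a cap, and it does not control the proximity measure, which they report can become very large. In their experiments the functions $t$, $\sqrt t$ and $t^2-t+\sqrt t$ perform almost identically. They close by asking which AET functions should be used for which LCPs.

Less is known about such step rules than about neighbourhood-based ones. For LP, Kojima, Megiddo and Mizuno [10] designed convergent rules that depend only on the step lengths to the boundary. Primal affine scaling converges for fractions up to $2/3$ [17] and can fail for $0.999$ [14]. Cartis [1] showed that a Mehrotra-type corrector method can fail on an LP. Permenter [16] obtained a globally convergent damped Newton method for convex quadratic programs by working with logarithmic variables. We know of no published convergence theorem for the fixed-fraction rule on monotone or $P_*(\kappa)$-LCPs.

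In this paper, we answer the question of [9] with respect to global convergence, for the feasible IPA that takes one AET step per iteration. Under two mild assumptions, the answer depends on one number: the limit $\ell$ at zero of the right-hand side of the scaled Newton system.

- If $0<\ell<\infty$ and the centering parameter stays below an explicit bound, the algorithm converges for every step fraction and from every strictly feasible point, provided that the optimized handicap is below $1/2$. This covers all monotone LCPs and the Csizmadia matrix used in [9].
- If $\ell=\infty$, as for $\varphi(t)=t$, the algorithm can cycle on a strictly convex quadratic program.
- If $\ell=0$, as for $\varphi(t)=\log t$, it can converge to a non-optimal point of such a program. Here the example uses a continuous, nonconstant centering rule.

We also show that smooth functions of the first kind can fail on $P_*(\kappa)$-LCPs for every $\kappa>3/4$. We do not prove a polynomial iteration bound, and we do not treat the alternation of predictor and corrector steps used in [9].

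The convergence proof applies the $P_*(\kappa)$ inequality to an affine combination of two consecutive iterates and an accumulation point. Auxiliary combinations of this kind are familiar from infeasible IPAs [18]. The main new tool is a potential function that compares the small complementarity products with the sum of all remaining step lengths. Our last counterexample uses a symmetric, asymptotically self-similar orbit, in the spirit of [14].

Section 2 collects the definitions. Section 3 gives the algorithm and the main results, and Section 4 proves convergence. Section 5 treats the remaining AET functions, and Section 6 treats larger handicaps. Section 7 lists open questions.

## 2. Preliminaries

### 2.1. Linear complementarity problems and $P_*(\kappa)$-matrices

Operations on vectors are componentwise, and $\mathbf e$ is the all-one vector. We write $[y]_+=\max\{y,0\}$ and $[y]_-=\max\{-y,0\}$. Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, we consider
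$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x,\mathbf s\ge\mathbf 0,\qquad \mathbf{xs}=\mathbf 0. \tag{LCP}$$
Let $\mathscr F^+$ be the set of positive pairs satisfying the linear equation. We assume that $\mathscr F^+\neq\emptyset$.

The matrix $M$ is a $P_*(\kappa)$-matrix if
$$\sum_i[\xi_i(M\boldsymbol\xi)_i]_-\le(1+4\kappa)\sum_i[\xi_i(M\boldsymbol\xi)_i]_+\qquad\text{for all }\boldsymbol\xi\in\mathbb R^n.$$
The least such $\kappa\ge0$ is the handicap $\hat\kappa(M)$. The LCP is monotone if $\hat\kappa(M)=0$. Following [6], the *optimized handicap* is
$$\hat\kappa^*(M)=\inf_{\boldsymbol\omega>\mathbf 0}\hat\kappa(\operatorname{diag}(\boldsymbol\omega)M).$$
Every triangular matrix with positive diagonal has $\hat\kappa^*=0$. This includes the Csizmadia matrix, whose handicap is exponential in $n$, see [6].

If $M$ is symmetric positive definite, then (LCP) is the optimality system of the strictly convex program $\min\{\frac12\mathbf x^TM\mathbf x+\mathbf q^T\mathbf x:\mathbf x\ge\mathbf 0\}$.

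### 2.2. The AET technique

Let $\varphi:(0,\infty)\to\mathbb R$ be continuously differentiable with $\varphi'>0$, and put
$$p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\,\varphi'(t^2)}.$$
The function $p$ is continuous, positive on $(0,1)$ and negative on $(1,\infty)$. For $(\mathbf x,\mathbf s)\in\mathscr F^+$ and $\mu>0$, let
$$\mathbf u=\sqrt{\mathbf{xs}},\qquad \mathbf v=\mathbf u/\sqrt\mu,\qquad \mathbf d=\sqrt{\mathbf x/\mathbf s}.$$
Linearizing $\varphi(\mathbf{xs}/\mu)=\varphi(\mathbf e)$ gives
$$\Delta\mathbf s=M\Delta\mathbf x,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf a:=\sqrt\mu\,\mathbf u\,p(\mathbf v). \tag{2.1}$$
The scaled directions $\mathbf d_x=\Delta\mathbf x/(\sqrt\mu\,\mathbf d)$ and $\mathbf d_s=\mathbf d\Delta\mathbf s/\sqrt\mu$ satisfy $\mathbf d_x+\mathbf d_s=p(\mathbf v)$.

If $\hat\kappa^*(M)<\infty$, then (2.1) has a unique solution. Indeed, a solution of the homogeneous system has $\Delta\mathbf x\Delta\mathbf s=-\mathbf s(\Delta\mathbf x)^2/\mathbf x\le\mathbf 0$, which forces $\Delta\mathbf x=\mathbf 0$.

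### 2.3. Three types of AET functions

Throughout the paper, we assume that
$$\ell:=\lim_{t\to0^+}p(t)\in[0,\infty]\ \text{ exists},\qquad \limsup_{t\to\infty}\frac{p(t)}t<0. \tag{2.2}$$
The second condition says that the direction reduces very large products at least proportionally.

**Definition 2.1.** The function $\varphi$ is of *flat type* if $\ell=0$, of *square-root type* if $0<\ell<\infty$, and of *barrier type* if $\ell=\infty$.

If $\ell<\infty$, then by (2.2) there are constants $A>0$ and $0<B\le1$ with
$$p(t)\le2(A-Bt)\qquad\text{for all }t>0. \tag{2.3}$$
We fix such constants and put $\bar\sigma=(B/A)^2$. Since $p(1)=0$, we have $\bar\sigma\le1$.

For $\varphi(t)=t^r$ with $r>0$, we have $p(t)=(t^{1-2r}-t)/r$. The three types correspond to $r<\frac12$, $r=\frac12$ and $r>\frac12$. For $\sqrt t$ we can take $A=B=1$, so $\bar\sigma=1$.

For $\varphi(t)=t^2-t+\sqrt t$, we have
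$$p(t)=\frac{2(1-t+t^2-t^4)}{4t^3-2t+1},\qquad 2-\frac t4-\frac{p(t)}2=\frac{(5t-2)^2(t+1)+t(7t^2-7t+3)}{4(4t^3-2t+1)}>0.$$
Hence this function is of square-root type, with $A=2$, $B=\frac14$ and $\bar\sigma=\frac1{64}$. The centering parameter $0.001$ used in [9] lies below this bound.

## 3. Interior-point algorithm based on the ratio test

A *centering rule* is a continuous function $\sigma:(0,\infty)\to(0,1)$ of the duality gap. Constant rules are allowed, as are gap-dependent rules such as $\sigma(g)=\min\{c_1,c_2g\}$, cf. [5].

> **Algorithm 1: AET-based IPA with the ratio test**
>
> *Let $(\mathbf x^0,\mathbf s^0)\in\mathscr F^+$, a step fraction $\gamma\in(0,1)$ and a centering rule $\sigma$ be given.*
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Set $\sigma_k=\sigma((\mathbf x^k)^T\mathbf s^k)$ and $\mu_k=\sigma_k(\mathbf x^k)^T\mathbf s^k/n$.
> 2. Compute $(\Delta\mathbf x,\Delta\mathbf s)$ from (2.1).
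> 3. Let $\alpha_{\max}=\sup\{\alpha:(\mathbf x^k,\mathbf s^k)+\alpha(\Delta\mathbf x,\Delta\mathbf s)\ge\mathbf 0\}$ and $\alpha_k=\min\{1,\gamma\alpha_{\max}\}$.
> 4. Set $(\mathbf x^{k+1},\mathbf s^{k+1})=(\mathbf x^k,\mathbf s^k)+\alpha_k(\Delta\mathbf x,\Delta\mathbf s)$.

We say that the algorithm *converges* if $(\mathbf x^k)^T\mathbf s^k\to0$. It uses neither the handicap nor a row scaling.

**Theorem 3.1.** *Let $\varphi$ satisfy (2.2) and be of square-root type, and let $\hat\kappa^*(M)<\frac12$. Then Algorithm 1 converges for every starting point in $\mathscr F^+$, every $\gamma\in(0,1)$ and every centering rule with values in $(0,\bar\sigma)$. The gap decreases strictly, the iterates are bounded, and every accumulation point solves (LCP).*

The next theorem shows that the assumption on the type is necessary.

**Theorem 3.2.** *Let $\varphi$ satisfy (2.2). The following statements are equivalent.*

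1. *The function $\varphi$ is of square-root type.*
2. *There is $\sigma^*>0$ such that Algorithm 1 converges on every LCP with $\hat\kappa^*(M)<\frac12$, for all starting points in $\mathscr F^+$, all $\gamma\in(0,1)$ and all centering rules with values in $(0,\sigma^*)$.*
3. *The same holds for all LCPs with a symmetric positive definite matrix.*

*In particular, $\sqrt t$ is the only power $t^r$, $r>0$, with these properties.*

## 4. Analysis of the algorithm

We omit the iteration index when possible and mark the next iterate by $+$. Put
$$X_i=x_i^+/d_i=u_i+\alpha\sqrt\mu\,d_{x,i},\qquad Y_i=d_is_i^+=u_i+\alpha\sqrt\mu\,d_{s,i}.$$
The Newton system and the ratio test give
$$X_i+Y_i=2u_i+\alpha\sqrt\mu\,p(v_i),\qquad X_iY_i=(u_i^+)^2,\qquad X_i,Y_i\ge(1-\gamma)u_i. \tag{4.1}$$

The first lemma concerns the gap $\|\mathbf u\|^2$. It also applies to functions of flat type.

**Lemma 4.1.** *If (2.3) holds, then $\|\mathbf u^+\|\le\big(1-\alpha(B-A\sqrt{\sigma_k})\big)\|\mathbf u\|$.*

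*Proof.* By (4.1) and (2.3),
$$u_i^+\le\tfrac12(X_i+Y_i)\le(1-\alpha B)u_i+\alpha A\sqrt\mu.$$
Take norms and use $\sqrt{n\mu}=\sqrt{\sigma_k}\|\mathbf u\|$. □

In the rest of this section, the assumptions of Theorem 3.1 hold. Let $\mathscr L=\{(\boldsymbol\xi,M\boldsymbol\xi):\boldsymbol\xi\in\mathbb R^n\}$. There are $\boldsymbol\omega>\mathbf 0$ and $1\le K<3$ such that
$$\sum_i\omega_i[\xi_i\eta_i]_-\le K\sum_i\omega_i[\xi_i\eta_i]_+\qquad\text{for all }(\boldsymbol\xi,\boldsymbol\eta)\in\mathscr L. \tag{4.2}$$
We use only that the steps lie in an $n$-dimensional subspace $\mathscr L$ satisfying (4.2).

**Lemma 4.2.** *The iterates are bounded.*

*Proof.* Apply (4.2) to $(\mathbf x-\mathbf x^0,\mathbf s-\mathbf s^0)$. The positive part of the $i$-th product is at most $x_is_i+x_i^0s_i^0$. Therefore
$$\sum_i\omega_i(x_is_i^0+x_i^0s_i)\le K\sum_i\omega_i(x_is_i+x_i^0s_i^0),$$
and the right-hand side is bounded by Lemma 4.1. □

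From now on, **we suppose that the gap decreases to a positive limit**, and we derive a contradiction. By continuity of the centering rule, $\sigma_k$ has a limit in $(0,\bar\sigma)$, and $\mu_k\to\bar\mu>0$. Lemma 4.1 then gives $\sum_k\alpha_k<\infty$. Define
$$\tau_k=\sum_{j\ge k}\alpha_j,\qquad \beta_k=\frac{\alpha_k}{\tau_k}\in(0,1).$$
Since $\tau_{k+1}=(1-\beta_k)\tau_k$ and $\tau_k\to0$, we have
$$\sum_k\beta_k=\infty. \tag{4.3}$$
The symbols $O$ and $o$ refer to $k\to\infty$. The next lemma describes the limiting behaviour of the coordinates.

**Lemma 4.3.** *There is $\bar{\mathbf u}\ge\mathbf 0$ with $\mathbf u^k=\bar{\mathbf u}+O(\tau_k)$, and the set $J=\{i:\bar u_i=0\}$ is not empty. For $i\notin J$, the sequences $x_i^k$ and $s_i^k$ have positive limits and differ from them by $O(\tau_k)$.*

*Proof.* The vectors $\mathbf v$ are bounded and $\ell<\infty$, so $p(\mathbf v)$ is bounded. We have $\mathbf d_x\mathbf d_s\le p(\mathbf v)^2/4$, and (4.2) then bounds these products from below as well. Hence $\mathbf d_x^2+\mathbf d_s^2=p(\mathbf v)^2-2\mathbf d_x\mathbf d_s$ is bounded.

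It follows that $X_i$, $Y_i$ and their geometric mean $u_i^+$ are all $u_i+O(\alpha)$. This proves the first claim. For $i\notin J$, the ratios $\Delta x_i/x_i=\sqrt\mu\,d_{x,i}/u_i$ and $\Delta s_i/s_i=\sqrt\mu\,d_{s,i}/u_i$ are bounded, which proves the last claim. If $J$ were empty, the same bounds would keep $\alpha_k$ away from zero. □

We now choose the vector to which (4.2) will be applied. It is built so that the coordinates outside $J$ are negligible.

**Lemma 4.4.** *For every large $k$, there is an accumulation point $(\bar{\mathbf x},\bar{\mathbf s})$ of the iterates, possibly depending on $k$, with $\bar{\mathbf x}\le\frac65\mathbf x^k$ and $\bar{\mathbf s}\le\frac65\mathbf s^k$. The vectors*
$$\boldsymbol\xi=\mathbf x^+-(1-\beta)\mathbf x-\beta\bar{\mathbf x},\qquad \boldsymbol\eta=\mathbf s^+-(1-\beta)\mathbf s-\beta\bar{\mathbf s}$$
*satisfy*
$$\sum_{i\in J}\omega_i[\xi_i\eta_i]_-\le K\sum_{i\in J}\omega_i[\xi_i\eta_i]_++o(\alpha^2). \tag{4.4}$$

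*Proof.* Suppose that no such point exists for infinitely many $k$. By Lemma 4.2, a subsequence of these iterates converges. Its limit satisfies the required inequalities for all large $k$ in the subsequence, which is a contradiction.

The coefficients defining $(\boldsymbol\xi,\boldsymbol\eta)$ sum to zero, so this pair lies in $\mathscr L$. Let $i\notin J$. By (2.1),
$$s_i\xi_i+x_i\eta_i=\alpha a_i+\beta\big(u_i^2-\bar u_i^2+(x_i-\bar x_i)(s_i-\bar s_i)\big). \tag{4.5}$$
The sequence $a_i^k$ has a limit $\bar a_i$, and
$$(u_i^{j+1})^2-(u_i^j)^2=\alpha_ja_i^j+O(\alpha_j^2)=\alpha_j(\bar a_i+o(1)).$$
Summing over $j\ge k$ gives $u_i^2-\bar u_i^2=-\tau(\bar a_i+o(1))$. The last product in (4.5) is $O(\tau^2)$, and $\beta\tau=\alpha$. Thus (4.5) is $o(\alpha)$, and
$$[\xi_i\eta_i]_+\le\frac{(s_i\xi_i+x_i\eta_i)^2}{4u_i^2}=o(\alpha^2).$$
Now (4.4) follows from (4.2). □

Our potential is built from the increasing function
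$$\Phi(t)=t^{4/3}\left(1+\tfrac25t\right)^{2/3}.$$
The quotient $\Phi(t)/t^2$ is decreasing. Moreover, $\Phi'(t)\ge\frac43\Phi(t)/t\ge\frac23t$, so
$$\Phi(t')-\Phi(t)\ge\tfrac13(t'^2-t^2)\qquad\text{for }t'\ge t. \tag{4.6}$$
The following scalar inequality is the key step. Its factor $\frac13$ is the source of the condition $K<3$.

**Lemma 4.5.** *Let $t,b,X,Y>0$ and $\theta\ge1$. Suppose that $f\le X-t$, $g\le Y-t$ and*
$$2b\left(1+\tfrac25t\right)\le f+g\le2b\theta(1+t).$$
*Then $t^+=\sqrt{XY}$ satisfies*
$$(t^+)^2\ge t^2+2bt+fg, \tag{4.7}$$
$$\Phi(t^+)-\Phi(t)\ge(b\theta)^{-2/3}[fg]_+-\tfrac13b^{-2/3}[fg]_-. \tag{4.8}$$

*Proof.* Put $E=f+g>0$. At most one of $t+f$ and $t+g$ is negative, so $XY\ge(t+f)(t+g)$. This gives (4.7).

Suppose first that $f,g\ge0$, and let $r=\sqrt{fg}$. Then $t^+\ge t+r$ and $r\le b\theta(1+t)$. We may assume that $r>0$. With $z=\sqrt{1+t/r}$, we have
$$\Phi(t+r)-\Phi(t)\ge r(t+r)^{1/3}\left(1+\tfrac25(t+r)\right)^{2/3}=r^{4/3}\left(z+\tfrac25rz^3\right)^{2/3}.$$
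The polynomial $2z^3-5z^2+5$ is positive for $z\ge0$, since its minimum there is $10/27$. Hence $z+\frac25rz^3\ge1+r(z^2-1)=1+t$. We obtain
$$\Phi(t^+)-\Phi(t)\ge r^{4/3}(1+t)^{2/3}\ge(b\theta)^{-2/3}r^2.$$

By symmetry, it remains to consider $f<0<g$. If $X\ge t$, then $t^+\ge t$ and (4.8) is clear. Otherwise, put $h=t-X\in(0,t)$. Then $-f\ge h$, $g\ge E+h$ and $Y\ge t+h$. Thus $(t^+)^2\ge t^2-h^2$. Since $\Phi$ is increasing and $\Phi(t)/t^2$ is decreasing,
$$\Phi(t)-\Phi(t^+)\le h^2\Phi(t)/t^2.$$
The arithmetic-geometric mean inequality gives
$$t+E\ge t+2b\left(1+\tfrac25t\right)\ge3b^{2/3}\Phi(t)/t.$$
Consequently,
$$[fg]_-\ge h(E+h)\ge\frac{h^2}t(E+t)\ge3b^{2/3}\,\frac{h^2\Phi(t)}{t^2},$$
which proves (4.8). □

We can now finish the convergence proof.

*Proof of Theorem 3.1.* Choose $K'>K$ and $\theta>1$ with $\nu:=K'\theta^{2/3}/3<1$. Choose $c_0$ with $c_0<\sqrt{\bar\mu}\,\ell/2<\theta c_0$. Define
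$$t_i=\frac{u_i}{c_0\tau}\quad(i\in J),\qquad \Psi=\sum_{i\in J}\omega_i\Phi(t_i).$$
By Lemma 4.3, $\Psi$ is bounded. We show that $\Psi^+\ge\Psi+c\beta$ for some $c>0$ and all large $k$. This contradicts (4.3).

*Step 1: normalization.* Let $b=\beta/(1-\beta)=\alpha/\tau^+$. For $i\in J$, put
$$(\hat X_i,\hat Y_i,f_i,g_i)=\frac1{c_0\tau^+}\big(X_i,\ Y_i,\ \xi_i/d_i,\ d_i\eta_i\big).$$
Then $t_i^+=(\hat X_i\hat Y_i)^{1/2}$. With $\lambda_i=\bar x_i/x_i$ and $\lambda_i'=\bar s_i/s_i$, we have
$$f_i=\hat X_i-t_i-b\lambda_it_i,\qquad g_i=\hat Y_i-t_i-b\lambda_i't_i.$$
Since $\bar x_i\bar s_i=0$, Lemma 4.4 gives $\lambda_i+\lambda_i'\le\frac65$. For large $k$, the number $\theta_i=\sqrt\mu\,p(v_i)/(2c_0)$ lies in $[1,\theta]$. By (4.1),
$$\hat X_i+\hat Y_i=2(1+b)t_i+2b\theta_i,\qquad f_i+g_i=2b\theta_i+b(2-\lambda_i-\lambda_i')t_i.$$
Thus Lemma 4.5 applies to every $i\in J$.

Let $P=\sum_J\omega_i[f_ig_i]_+$ and $N=\sum_J\omega_i[f_ig_i]_-$. Let $G_\pm=\sum_J\omega_i[\Phi(t_i^+)-\Phi(t_i)]_\pm$, so that $\Psi^+-\Psi=G_+-G_-$. From (4.4) and (4.8),
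$$N\le KP+o(b^2),\qquad G_+\ge(b\theta)^{-2/3}P,\qquad G_-\le\tfrac13b^{-2/3}N. \tag{4.9}$$

*Step 2: the potential does not decrease.* Put $\delta=(1-\gamma)/2$. Call $i\in J$ *critical* if $[f_ig_i]_->\max\{bt_i,\delta b^2\}$. Every noncritical index satisfies
$$(t_i^+)^2\ge t_i^2+\delta bt_i. \tag{4.10}$$
Indeed, if $t_i\ge\delta b$, then $[f_ig_i]_-\le bt_i$ and (4.7) applies. If $t_i<\delta b$, we use that both $\hat X_i$ and $\hat Y_i$ are at least $2\delta t_i$ by (4.1), and that the larger is at least $b$. Then $(t_i^+)^2\ge2\delta bt_i$, which gives (4.10).

If there is no critical index, then $G_-=0$. If there is one, then $N\ge\delta b^2\min_i\omega_i$. For large $k$, (4.9) then gives $N\le K'P$ and $G_-\le\nu G_+$. In both cases,
$$\Psi^+-\Psi\ge(1-\nu)G_+\ge0. \tag{4.11}$$

*Step 3: growth.* Since $\Psi$ is positive and eventually nondecreasing, there is $t_*>0$ with $\max_{i\in J}t_i\ge t_*$ for all large $k$. Let $i$ attain this maximum. If $i$ is noncritical, then (4.10) and (4.6) give
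$$G_+\ge\tfrac13\omega_i\delta t_*b.$$
If $i$ is critical, then
$$G_+\ge(b\theta)^{-2/3}\frac N{K'}\ge\frac{\omega_it_*}{K'\theta^{2/3}}\,b^{1/3}.$$
Both $b$ and $b^{1/3}$ are at least $\beta$. By (4.11), $\Psi^+\ge\Psi+c\beta$, which is the desired contradiction.

Hence the gap tends to zero. The other statements follow from Lemmas 4.1 and 4.2. □

**Remark 4.6.** The cap $\alpha\le1$ was used only to ensure $\alpha B\le1$. For $t^2-t+\sqrt t$, Theorem 3.1 therefore remains true with the cap $3$ used in [9].

By compactness, we also get an iteration bound that does not depend on the data. The bound is not explicit.

**Corollary 4.7.** *Fix $\varphi$ of square-root type, $n$, $\kappa<\frac12$, $\gamma\in(0,1)$, a constant $\sigma\in(0,\bar\sigma)$ and $\delta,\varepsilon\in(0,1)$. There is $k_0$ with the following property. For every $P_*(\kappa)$-LCP of size $n$ and every starting point in $\mathscr F^+$ with $\min_ix_i^0s_i^0\ge\delta(\mathbf x^0)^T\mathbf s^0/n$, Algorithm 1 reduces the gap by the factor $\varepsilon$ within $k_0$ iterations.*

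*Proof.* The algorithm and the $P_*(\kappa)$ inequality are invariant under $(\mathbf x,\mathbf s)\mapsto\lambda(\mathbf x/\mathbf d^0,\mathbf d^0\mathbf s)$, $\lambda>0$. We may therefore assume that $\mathbf x^0=\mathbf s^0$ and $\|\mathbf x^0\|=1$. The admissible starting points then form a compact set. So do the $n$-dimensional subspaces satisfying (4.2) with $\boldsymbol\omega=\mathbf e$ and $K=1+4\kappa$.

Each iterate depends continuously on the starting point and the subspace. Hence the pairs whose $k$-th gap is below $\varepsilon$ form an open set. These sets increase with $k$, and they cover all pairs by the proof of Theorem 3.1. So one of them contains all pairs. □

## 5. Failure of the other AET functions

### 5.1. Functions of barrier type

If $\ell=\infty$, a very small product can become very large in one step. This allows cycling.

**Theorem 5.1.** *Let $\varphi$ satisfy (2.2) with $\ell=\infty$. There are arbitrarily small constants $\sigma>0$ for which Algorithm 1, with a suitable $\gamma\in(0,1)$, has a cycle of length three on an LCP with a symmetric positive definite $6\times6$ matrix.*

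*Proof.* We first construct a cycle for one coordinate, with $\mu=1$ and indices taken modulo $3$.

By (2.2), there is $\vartheta\in[\frac34,1)$ such that $\alpha:=2(1-\vartheta)V/|p(V)|<1$ for all large $V$. Fix such a $V$ with $V>4/(1-\vartheta)$, and put $m(t)=t+\alpha p(t)/2$. Then
$$m(0^+)=\infty,\qquad m(1)=1,\qquad m(V)=\vartheta V.$$
Let $v_1=V$, and let $v_2$ be the largest point of $(0,1)$ with $m(v_2)=2V$. Let $\tilde v$ be the smallest point of $(v_2,1)$ with $m(\tilde v)=V$. For $v_0\in[v_2,\tilde v]$, we have $V\le m(v_0)\le2V$. We can thus define $h_j\ge0$ by
$$\cosh h_j=m(v_j)/v_{j+1},\qquad j=0,1,2.$$

At $v_0=v_2$, the largest of these numbers is $h_2$. Here $\cosh h_0=2$ and $\cosh h_1=\vartheta V/v_2\ge2$, so
$$\cosh(h_0+h_1)=2\cosh h_1+\sqrt3\sinh h_1\ge3\cosh h_1>2V/v_2=\cosh h_2.$$
Thus $2\max_jh_j-\sum_jh_j$ is negative at $v_0=v_2$. It is nonnegative at $v_0=\tilde v$, where $h_0=0$. Choose $v_0$ at which it vanishes. Then there are numbers $\zeta_j$ with $|\zeta_{j+1}-\zeta_j|=h_j$ for all $j$.

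Put $x_j=v_j\exp(\zeta_j)$ and $s_j=v_j\exp(-\zeta_j)$. Then $s_jx_{j+1}+x_js_{j+1}=2v_jm(v_j)$, that is,
$$s_j(x_{j+1}-x_j)+x_j(s_{j+1}-s_j)=\alpha v_jp(v_j). \tag{5.1}$$
Moreover,
$$Q:=\sum_j(x_{j+1}-x_j)(s_{j+1}-s_j)=2\sum_jv_j(v_j-m(v_j))\ge2\big((1-\vartheta)V^2-4V\big)>0.$$

We now build the LCP. Let $\Pi$ exchange the two halves of a vector in $\mathbb R^6$, and put
$$\mathbf x^k=(x_k,x_{k+1},x_{k+2},s_k,s_{k+1},s_{k+2})^T,\qquad \mathbf s^k=\Pi\mathbf x^k.$$
Let $U$ have the columns $\mathbf x^1-\mathbf x^0$ and $\mathbf x^2-\mathbf x^0$. The quadratic form of $\Pi$ equals $2Q$ on both columns and on their difference. Hence $U^T\Pi U=Q\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Define
$$M=\Pi U(U^T\Pi U)^{-1}U^T\Pi+\big(I-U(U^TU)^{-1}U^T\big),\qquad \mathbf q=\mathbf s^0-M\mathbf x^0.$$
Both summands of $M$ are symmetric positive semidefinite, and their kernels intersect trivially. So $M$ is positive definite. Since $MU=\Pi U$, all three points lie in $\mathscr F^+$.

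Take $\sigma=3/\sum_jv_j^2<3/V^2$, so that $\mu=1$ at each point. By (5.1), the difference of consecutive points is $\alpha$ times the AET direction. The ratio test selects exactly this step when
$$\gamma=1-\min_j\min\{x_{j+1}/x_j,\ s_{j+1}/s_j\}\in(0,1).\qquad□$$

**Example 5.2.** For $\varphi(t)=t$, take $(x_j)=(10,50,1)$ and $(s_j)=(31,1590,1901)$. Then
$$s_jx_{j+1}+x_js_{j+1}-x_js_j=17140\quad\text{for all }j,\qquad \sum_jx_js_j=81711,\qquad Q=30291.$$
The matrix construction above gives a strictly convex quadratic program on which the classical direction cycles with full steps. This happens for $\sigma=17140/27237$ and every $\gamma\in[0.99,1)$.

### 5.2. Functions of flat type

If $\ell=0$, vanishing fluctuations of the centering parameter can drive one product to zero.

**Theorem 5.3.** *Let $\varphi$ satisfy (2.2) with $\ell=0$, and let $\gamma\in(0,1)$ and $\sigma^\circ\in(0,\bar\sigma)$. There are centering rules arbitrarily close to $\sigma^\circ$ in the uniform norm for which Algorithm 1 fails to converge on an LCP with a symmetric positive definite $3\times3$ matrix.*

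*Proof.* Let $L=\sqrt{3/\sigma^\circ-1}$. For a small $\delta>0$, take
$$M=\begin{pmatrix}2&-1&0\\-1&1&0\\0&0&1\end{pmatrix},\qquad \mathbf x^0=\mathbf s^0=(\delta,1,L)^T,\qquad \mathbf q=\mathbf s^0-M\mathbf x^0.$$
Put $R=3/(1-\gamma)$ and
$$\delta_k=\delta(1-\gamma^2/2)^{k/2},\qquad P_k=\sup_{0<t\le2\delta_k}p(t),\qquad \eta_k=\sqrt{P_k}+\sqrt{\delta_k}.$$
As $\delta\to0$, both $\eta_k$ and $P_k/\eta_k$ tend to zero uniformly in $k$. In this proof, implied constants do not depend on $k$ or $\delta$.

We choose the numbers $\mu_k$ inductively so that the $k$-th iterate satisfies
$$u_1\le\delta_k,\qquad R^{-1}\le x_1/s_1\le R,\qquad |x_2-1|,\ |s_2-1|,\ |x_3-L|\le\tfrac1{10}. \tag{5.2}$$
Let $\varsigma=-1$ if $x_1\ge s_1$, and $\varsigma=1$ otherwise. Since $p$ changes sign at $1$, the equation $p(t)/t=\varsigma\eta_k$ has a solution $t_k$ nearest to $1$, and $t_k\to1$ as $\eta_k\to0$. Set $\mu_k=x_2s_2/t_k^2$, which lies in $[\frac14,4]$. Then
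$$a_2=\varsigma\eta_kx_2s_2,\qquad 0<a_1\le2u_1P_k.$$

With $D=s_1+2x_1$, system (2.1) gives
$$\Big(s_2+x_2-\frac{x_1x_2}D\Big)\Delta x_2=a_2+\frac{x_2a_1}D,$$
$$D\frac{\Delta x_1}{x_1}=\Delta x_2+\frac{a_1}{x_1},\qquad D\frac{\Delta s_1}{s_1}=-\Delta x_2+\frac{2a_1}{s_1}.$$
By (5.2), all terms containing $a_1$ are $O(P_k)$. For small $\delta$, it follows that $\eta_k/3\le\varsigma\Delta x_2\le\eta_k$. Hence the larger of $x_1,s_1$ (taken to be $x_1$ in a tie) decreases at a relative rate of at least $\eta_k/(4D)$, and the other one increases.

The remaining variables have bounded relative rates, and $D=O(u_1)$. So this decreasing variable determines the ratio test, and
$$\alpha_k=O(u_1/\eta_k)=O(\sqrt{\delta_k}).$$
It is multiplied by $1-\gamma$. Its partner is multiplied by $1+\gamma+y$, where
$$0<y=\alpha_ka_1/u_1^2=O(P_k/\eta_k).$$
For small $\delta$ we have $y\le\gamma^2/2$, so the first two conditions of (5.2) are preserved. The other variables move by $O(\sum_j\sqrt{\delta_j})=O(\sqrt\delta)$ in total, which preserves the third condition.

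Thus the iterates converge, and the gaps $g_k=(\mathbf x^k)^T\mathbf s^k$ have a positive limit. The numbers $\sigma_k=3\mu_k/g_k$ also converge, and they are uniformly close to $\sigma^\circ$ for small $\delta$. By Lemma 4.1, $g_k$ decreases strictly. Interpolate linearly between the points $(g_k,\sigma_k)$ and extend by constants. This gives a continuous centering rule that produces the sequence. □

*Proof of Theorem 3.2.* Theorem 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorems 5.1 and 5.3 give $3\Rightarrow1$. □

**Remark 5.4.** The proofs use $\varphi$ only through the continuity and signs of $p$ and through (2.2). They therefore apply to kernel-based directions, with $p=-\psi'$ for a kernel $\psi$. Every self-regular kernel [15] satisfies (2.2) with $\ell=\infty$, so its direction can cycle.

## 6. Failure for larger handicaps

Theorem 3.1 does not extend to all $P_*(\kappa)$-matrices. In this section, indices $j$ are taken modulo $3$, and $C$ is the cyclic shift $(C\boldsymbol\xi)_j=\xi_{j+1}$. We first bound the handicap of a cyclic matrix.

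**Lemma 6.1.** *If $\chi\ge4$, then $I+\chi C$ is a $P$-matrix and $1+4\hat\kappa(I+\chi C)\le\chi^2/4$.*

*Proof.* The principal minors are $1$ and $1+\chi^3$. Put $K=\chi^2/4\ge\chi$ and $y_j=\xi_j(\xi_j+\chi\xi_{j+1})$. We must show that $\sum_j\max\{y_j,Ky_j\}\ge0$.

This is clear if no two entries of $\boldsymbol\xi$ have opposite signs. Otherwise, after a shift and a change of sign, $\xi_0,\xi_1\ge0$ and $\xi_2=-t<0$. If $t\le\chi\xi_0$, then
$$Ky_0+y_1+y_2=(\chi\xi_0/2-t)^2+\xi_1^2+\chi\xi_1(K\xi_0-t)\ge0.$$
If $t=\chi\xi_0+h$ with $h>0$, then $y_2\ge h^2$, and
$$Ky_0+y_1+Ky_2\ge\chi(K-\chi)\xi_0\xi_1+(\xi_1-\chi h/2)^2\ge0.\qquad□$$

We use the following form of the stable manifold theorem, see [7, Section 5]. Let $F$ be a $C^1$ map near a fixed point in $\mathbb R^m$. Suppose that no eigenvalue of its derivative there has modulus $\lambda$, where $0<\lambda<1$. Let $E$ be the invariant subspace belonging to the eigenvalues of modulus below $\lambda$. Then there is a local manifold through the fixed point, tangent to $E$, whose points have orbits that stay in a prescribed neighbourhood and converge to the fixed point.

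**Theorem 6.2.** *Let $\varphi$ satisfy (2.2) and be of square-root type, and suppose that $p$ extends to a $C^1$ function on $[0,\infty)$. Let $\kappa>\frac34$. For every $\gamma<1$ close enough to $1$, and then every small enough constant $\sigma>0$, there is a $P_*(\kappa)$-LCP of size $4$ on which the iterates of Algorithm 1, from a suitable point of $\mathscr F^+$, tend to a point that is not a solution.*

The smoothness assumption holds for $\sqrt t$ and $t^2-t+\sqrt t$.

*Proof. Step 1: a self-similar cycle.* Choose $\rho\in(0,1)$ so close to $1$ that $\chi_0=2(1+\rho)/\rho>4$ satisfies $\chi_0^2/4<1+4\kappa$. For small $h>0$, the system
$$\rho r_1=r_0+1,\qquad \rho r_2=h(r_1+1),\qquad \rho r_0=h(r_2+1)$$
has a positive solution with $r_0=h/\rho+O(h^2)$ and $r_1=1/\rho+O(h)$. Put
$$\hat{\mathbf x}=\Big(r_0,\ r_1,\ \frac{(r_1+1)(1+\sqrt{1-h^2})}\rho\Big),\qquad \hat{\mathbf s}=\Big(r_0,\ r_1,\ \frac{(r_1+1)(1-\sqrt{1-h^2})}\rho\Big).$$
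Substitution gives $\hat{\mathbf x}\hat{\mathbf s}=\mathbf r^2$ and
$$\hat{\mathbf s}(\rho C\hat{\mathbf x}-\hat{\mathbf x})+\hat{\mathbf x}(\rho C\hat{\mathbf s}-\hat{\mathbf s})=2\mathbf r. \tag{6.1}$$

Consider the six ratios $\rho\hat x_{j+1}/\hat x_j$ and $\rho\hat s_{j+1}/\hat s_j$. The ratio $\rho\hat s_2/\hat s_1$ has exact order $h^2$, the ratio $\rho\hat x_0/\hat x_2$ has exact order $h$, and the other four exceed $1$. So the first is the unique minimum for small $h$. Given $\gamma$ close to $1$, choose a small $h$ for which this minimum equals $1-\gamma$.

Next, we solve $\hat{\mathbf s}=c_1\hat{\mathbf x}+c_2C\hat{\mathbf x}+c_3\mathbf e$ for $c_1,c_2,c_3$. As $h\to0$, we have $\rho\hat{\mathbf x}\to(0,1,\chi_0)$ and $\rho\hat{\mathbf s}\to(0,1,0)$. The limiting system is nonsingular, and its solution has $c_1=(\chi_0^2-\chi_0+1)^{-1}$ and $c_2=\chi_0c_1$. By Lemma 6.1, for small $h$ the matrix $M_0=c_1I+c_2C$ is a $P$-matrix with $\hat\kappa(M_0)<\kappa$.

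*Step 2: the LCP.* Let $J=\{0,1,2\}$ and $\pi_\sigma=(1-\rho)\ell/|p(2/\sqrt\sigma)|$. Define the LCP by
$$\mathbf s_J=M_0\mathbf x_J+\pi_\sigma c_3(x_3-1)\mathbf e,\qquad s_3=x_3.$$
By (2.2), $\pi_\sigma\to0$ as $\sigma\to0$, so the matrix of this LCP tends to $\operatorname{diag}(M_0,1)$. The limit is a $P$-matrix with handicap below $\kappa$, so it satisfies the $P_*(\kappa)$ inequality strictly on the unit sphere. Hence the matrix of the LCP is a $P_*(\kappa)$-matrix for small $\sigma$.

*Step 3: the orbit.* Write $x_3=1+t$, $\mathbf x_J=t\mathbf y$ and $\mathbf s_J=t\mathbf z$, where $\mathbf z=M_0\mathbf y+\pi_\sigma c_3\mathbf e$. Then $\mu=\frac\sigma4\big((1+t)^2+t^2\mathbf y^T\mathbf z\big)$, and (2.1) becomes
$$\Delta x_3=\tfrac12\sqrt\mu\;p\Big(\frac{1+t}{\sqrt\mu}\Big),\qquad \Delta\mathbf s_J=M_0\Delta\mathbf x_J+\pi_\sigma c_3\Delta x_3\,\mathbf e,$$
$$\mathbf z\Delta\mathbf x_J+\mathbf y\Delta\mathbf s_J=\sqrt{\mu\mathbf{yz}}\;p\big(t\sqrt{\mathbf{yz}/\mu}\big).$$
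Extend $p$ to a $C^1$ function near $0$. Since $M_0$ is a $P$-matrix, the solution is a $C^1$ function of $(\mathbf y,t)$ near $(\pi_\sigma\hat{\mathbf x},0)$. At this point $\mathbf z=\pi_\sigma\hat{\mathbf s}$. With $\alpha^*=(1-\rho)/|\Delta x_3|$, we also have $\alpha^*\sqrt\mu\,\ell=2\pi_\sigma$ there. By (6.1) and uniqueness,
$$\alpha^*\Delta\mathbf x_J=\pi_\sigma(\rho C\hat{\mathbf x}-\hat{\mathbf x}),\qquad \alpha^*\Delta\mathbf s_J=\pi_\sigma(\rho C\hat{\mathbf s}-\hat{\mathbf s}).$$

By Step 1, at nearby points with $t>0$ the ratio test is determined by $s_1$ alone. The step length is $t\hat\alpha$, where $\hat\alpha=-\gamma z_1/\Delta s_1$, and $\hat\alpha=\alpha^*$ at $(\pi_\sigma\hat{\mathbf x},0)$. The LCP is invariant under cyclic shifts of $J$. Up to such a shift, one iteration is therefore the $C^1$ map
$$F(\mathbf y,t)=\Big(C^{-1}\frac{\mathbf y+\hat\alpha\Delta\mathbf x_J}{1+\hat\alpha\Delta x_3},\ \ t(1+\hat\alpha\Delta x_3)\Big).$$

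This map fixes $(\pi_\sigma\hat{\mathbf x},0)$, and the last row of its derivative there is $(0,0,0,\rho)$. Hence the generalized eigenspace of $\rho$ is not contained in $\{t=0\}$. Apply the stable manifold theorem with a suitable $\lambda\in(\rho,1)$. The resulting manifold contains points with $t>0$. Such a point gives a strictly feasible start from which both $\mathbf x^k$ and $\mathbf s^k$ tend to $(0,0,0,1)^T$. The gap tends to $1$. □

## 7. Conclusion

Once the neighbourhood is removed, AET functions with the same short-step complexity behave differently. Among the functions satisfying (2.2), exactly those of square-root type make the ratio test convergent on all monotone LCPs, for all step fractions and all sufficiently small continuous centering rules. This gives a theoretical reason to prefer $\sqrt t$ or $t^2-t+\sqrt t$ to the classical direction in such implementations. For these two functions, convergence holds when the optimized handicap is below $1/2$, and it can fail on $P_*(\kappa)$-LCPs for every $\kappa>3/4$.

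Four questions remain open here:

- What is the exact threshold for the handicap between $1/2$ and $3/4$?
- Which functions of flat type converge when $\sigma$ is constant?
- How large is the bound of Corollary 4.7?
- What happens when predictor and corrector steps alternate? Lemma 4.4 does not apply directly, because the right-hand sides of the Newton systems need not converge.
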